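# Uniform Sharpness, Canonical Selection, and the Full Arrhenius Spectrum for Operator Sinkhorn and Noncommutative Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Which solution does operator scaling select at zero temperature, how slowly does the operator Sinkhorn iteration converge near it, and what replaces cuts and cycle means when the scalings do not commute? We answer these questions for the stable vectors (closed orbit, finite stabilizer) of any representation $V$, without fixed vectors, of a connected complex reductive group $G$. This setting contains matrix, operator and tensor scaling with uniform marginals. Uniform constants depend on $(G,V)$ and are not explicit.

1. **Uniform Sharpness (Theorem 2.1):** One geodesically convex function, built from the minors of the infinitesimal action, grows linearly with the distance to the exact scaling, up to an additive constant. The bound is uniform over all stable inputs, however small their spectral gaps.
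2. **Algebraic Formulas for the Optimizer and Its Gaps (Theorem 3.1):** Invariant polynomials classically determine the optimal *value* up to a bounded factor. We show that finitely many of them also determine the *optimizer* and every spectral gap up to bounded factors.
3. **Canonical Selection and the Full Arrhenius Spectrum (Theorem 4.1):** For stable families whose coordinates are finite sums of terms $ce^{-a/\varepsilon}$, a contraction through stabilizers $G=H_0\supset\dots\supset H_L=\{1\}$ gives levels $\mu_1<\dots<\mu_L$ and the scaling up to bounded distance. Exactly $\dim H_{\ell-1}-\dim H_\ell$ gaps have order $e^{-2(\mu_\ell-\mu_1)/\varepsilon}$. A lexicographic rule characterizes the selected scaling algebraically.
4. **Operator Sinkhorn and a First-Order Rescue (Theorem 5.1):** For these families we obtain all Arrhenius exponents of the operator Sinkhorn Jacobian. For $n\times n$ operators with exponents $a\in[0,R]$, they are at most $2n^{10}R$. Gradient descent on the function in item 1 comes within bounded distance of the exact scaling in $O(1/\varepsilon)$ steps.

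## 1 Introduction

Entropic optimal transport with uniform marginals is a norm minimization problem. Multiply the matrix $v_{ij}=e^{-C_{ij}/(2\varepsilon)}$ on both sides by diagonal matrices of determinant one so that its Frobenius norm is least. The squared moduli of the entries are then proportional to the entropic plan. Replacing $v$ by a tuple of matrices, and diagonal matrices by all of $\mathrm{SL}_n$, gives *operator scaling* [9], which is also a quantum Schrödinger bridge problem [8].

Both are instances of the following problem [2]. Let $G\subset \mathrm{GL}_N(\mathbb C)$ be a connected algebraic group of dimension $d\ge1$ that is closed under adjoints, and let $K=G\cap \mathrm U(N)$. Its Lie algebra splits into skew-Hermitian and Hermitian parts, $\mathfrak g=\mathfrak k\oplus\mathfrak p$, and carries the Frobenius inner product. For $g=\kappa e^X$ with $\kappa\in K$ and $X\in\mathfrak p$, put $|g|=\|X\|$. Then $\operatorname{dist}(g,h)=|gh^{-1}|$ is the usual metric on $K\backslash G$.

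A *module* is a finite-dimensional rational representation of $G$ with a $K$-invariant inner product. Fix a module $V$ with no nonzero fixed vector; a fixed component would not affect the scaling. The problem is to attain
$$\operatorname{cap}(v):=\inf_{g\in G}\|gv\|. \tag{1}$$
A vector is *stable* if its orbit is closed and its stabilizer is finite, or equivalently if $g\mapsto gv$ is proper. We assume that stable vectors exist. We use two classical facts [11, 17], for $G$ and for its connected self-adjoint algebraic subgroups. The symbol $\asymp$ denotes equality up to bounded positive factors.

**(KN)** A vector $w$ has least norm in its orbit if and only if $\langle \xi w,w\rangle=0$ for all $\xi\in\mathfrak g$. Such a vector is called *minimal*. For stable $v$, the minimizers in (1) form one coset $Kg_v$, and we take $g_v$ positive definite.

**(H)** Every module has homogeneous invariant polynomials $f_1,\dots,f_s$ of a common degree $D$ such that $\operatorname{cap}(y)\asymp\max_i|f_i(y)|^{1/D}$. Indeed, by Hilbert's theorem the $f_i$ can be chosen with common zero set $\{\operatorname{cap}=0\}$, and it suffices to compare the two sides on the compact set of minimal unit vectors.

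Let $a_v:\mathfrak g\to V$ be the map $\xi\mapsto\xi v$, with singular values $s_1(v)\ge\dots\ge s_d(v)$. The *gaps* of a stable vector are
$$\gamma_r(v):=s_r(w)^2/\|w\|^2,\qquad w=g_vv. \tag{2}$$
They are the eigenvalues of half the Hessian of $X\mapsto\ln\|e^Xw\|$ at $0\in\mathfrak p$. For operator scaling they determine the spectrum of the Sinkhorn Jacobian (Section 5).

Earlier work on degenerating inputs falls into two groups.

- *Commutative scaling.* Cominetti and San Martín [5] identified the limiting dual solution for exponentially penalized linear programs. For a unique optimal assignment, Eriksson [7] describes it by repeated contraction of minimum-mean cycles, which is the max-balancing construction of Schneider and Schneider [19]. Eriksson also shows that the successive cycle means are the Arrhenius exponents of the Sinkhorn gaps. These arguments work entry by entry in a fixed basis.
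- *Noncommutative scaling.* Fact (H) gives the exponent of the optimal value. Minimizers over a valued field were studied by Burnol [3] and, for the weighted form of operator scaling, algorithmically by Hirai [10]. They generally form a large set, the analogue of the Kantorovich dual face. Spectral analyses of operator scaling such as [14] take a gap as a hypothesis.

This leaves two questions which, to our knowledge, have not been answered for operator scaling in general dimension.

1. *Selection.* Which non-Archimedean minimizer does the exact scaling follow? Its eigenvectors now move with $\varepsilon$, so entrywise exponents cannot decide.
2. *Spectrum.* Which algebraic data of the input determine the sizes of all the gaps?

Section 2 proves the uniform inequality on which our answers rest. Section 3 deduces algebraic formulas for $g_v$ and $\gamma_r(v)$. Section 4 constructs the zero-temperature limit and its spectrum, Section 5 treats operator Sinkhorn, and Section 6 records the limits of the results.

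The descent through stabilizers is borrowed from Luna's slice theorem [15] and Kirwan's partial desingularization [13], although neither theorem is used. Our contribution is to capture the whole descent in one explicit polynomial map, and to prove that this map controls the solution of the original problem (1) uniformly.

## 2 Layered Degenerations and Uniform Sharpness

The norm $\|gv\|$ barely changes in directions with a small gap. The minors of $a_v$ detect these directions one scale at a time.

For $1\le j\le d$, the exterior power $\Lambda^ja_v$ belongs to the module $W_j=\operatorname{Hom}(\Lambda^j\mathfrak g,\Lambda^jV)$, equipped with the Hilbert–Schmidt norm. It satisfies $\Lambda^ja_{gv}=g\cdot\Lambda^ja_v$. For an integer $M\ge1$ set
$$F(v):=\bigotimes_{j=1}^d(\Lambda^ja_v)^{\otimes M^{d-j}},\qquad \Psi(v):=\ln\|F(v)\|=\sum_{j=1}^dM^{d-j}\ln\|\Lambda^ja_v\|. \tag{3}$$
The map $F$ is polynomial, equivariant, and nonzero at stable vectors. Up to sign, the numbers $\|\Lambda^ja_v\|^2$ are the coefficients of the characteristic polynomial of the $d\times d$ matrix $a_v^*a_v$.

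For a decreasing chain of connected self-adjoint algebraic subgroups $H_\ell$, write
$$\mathfrak h_\ell=\mathfrak k_\ell\oplus\mathfrak p_\ell,\qquad K_\ell=K\cap H_\ell,\qquad d_\ell=d-\dim H_\ell,\qquad Q_\ell=I-\int_{K_\ell}\kappa\,d\kappa .$$
Thus $Q_\ell$ is the orthogonal projection of $V$ onto the complement of the $H_\ell$-fixed vectors. We have $Q_jQ_\ell=Q_j$ for $j\ge\ell$. Each $\xi\in\mathfrak h_\ell$ satisfies $\xi=\xi Q_\ell=Q_\ell\xi$ on $V$.

**Definition 2.1 (Layered Sequence).** A sequence $y_k\in V$ is *layered* if there are a chain $G=H_0\supset\dots\supset H_L=\{1\}$, scales $\sigma_{\ell,k}>0$, and nonzero limits
$$u_\ell=\lim_{k\to\infty}Q_{\ell-1}y_k/\sigma_{\ell,k}\qquad(1\le\ell\le L)$$
with the following properties.

- **(L1)** The vector $u_\ell$ is minimal for $H_{\ell-1}$, and $H_\ell$ is the identity component of its stabilizer in $H_{\ell-1}$.
- **(L2)** For $j>\ell$, the vector $u_j$ is orthogonal to $U_\ell:=\mathfrak h_{\ell-1}u_\ell$.

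The same definition applies to families indexed by $\varepsilon\to0^+$.

Three observations will be used repeatedly. First, (L1) automatically produces a self-adjoint group, because
$$\|\xi u_\ell\|^2-\|\xi^*u_\ell\|^2=\langle[\xi^*,\xi]u_\ell,u_\ell\rangle=0\qquad(\xi\in\mathfrak h_{\ell-1}).$$
Second, $Q_\ell u_\ell=0$ forces $\sigma_{\ell+1,k}/\sigma_{\ell,k}\to0$. Third, $\mathfrak k_{\ell-1}u_\ell$ and its real orthogonal complement are $K_\ell$-invariant, while $U_\ell$ and $U_\ell^\perp$ are $H_\ell$-invariant. Hence $Q_j$ preserves all four spaces when $j\ge\ell$.

**Theorem 2.1 (Layered Degenerations and Uniform Sharpness).** *There is $M_0=M_0(G,V)$ such that the following hold for every integer $M\ge M_0$.*

(a) ***Extraction of Layers:*** *Every sequence of stable minimal vectors has a subsequence that becomes layered after its terms are multiplied by suitable elements of $K$.*

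(b) ***Splitting and Growth:*** *If $y_k$ is layered, then $s_r(y_k)\asymp\sigma_{\ell,k}$ as $k\to\infty$ for $d_{\ell-1}<r\le d_\ell$. Moreover, there are $\alpha',C'>0$ such that $\Psi(gy_k)-\Psi(y_k)\ge\alpha'|g|-C'$ for all $g\in G$ and all large $k$.*

(c) ***Uniform Sharpness:*** *There are $\alpha,C>0$, depending only on $(G,V,M)$, such that for every stable $v$ and every $g\in G$,*
$$\alpha\operatorname{dist}(g,g_v)-C\ \le\ \Psi(gv)-\Psi(g_vv)\ \le\ C\operatorname{dist}(g,g_v). \tag{4}$$

*Proof. Part (a).* Let $w_k$ be stable and minimal. Suppose that the layers $i<\ell$ have been constructed, together with the auxiliary conditions
$$\operatorname{Re}\langle Q_iw_k,\xi u_i\rangle=0\qquad(\xi\in\mathfrak k_{i-1},\ \text{all }k). \tag{5}$$
If $H_{\ell-1}$ is trivial we are done. Otherwise $\sigma_{\ell,k}:=\|Q_{\ell-1}w_k\|$ is positive, because $w_k$ has finite stabilizer. Pass to a subsequence on which $Q_{\ell-1}w_k/\sigma_{\ell,k}\to u_\ell$. For $\xi\in\mathfrak h_{\ell-1}$,
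$$\langle\xi Q_{\ell-1}w_k,Q_{\ell-1}w_k\rangle=\langle\xi w_k,w_k\rangle=0,$$
so $u_\ell$ is minimal for $H_{\ell-1}$. Define $H_\ell$ by (L1). Since $u_\ell$ is not fixed by $H_{\ell-1}$, the dimension drops.

To check (L2), fix $i<\ell$. Applying $Q_{\ell-1}$ to $Q_iw_k$, condition (5) and the third observation show that $u_\ell$ is real-orthogonal to $\mathfrak k_{i-1}u_i$.

Now let $X\in\mathfrak p_{i-1}$. Write $X=\bar X+X'$, where $\bar X\in\mathfrak p_{i-1}$ is the average of $X$ under conjugation by $K_{\ell-1}$. The vector $\bar Xu_i$ is fixed by $H_{\ell-1}$, so it is orthogonal to $u_\ell$. Next split
$$Q_{i-1}w_k=w_k'+w_k'',\qquad w_k''=Q_{\ell-1}w_k.$$
Here $w_k'$ is fixed by $H_{\ell-1}$, $w_k'/\sigma_{i,k}\to u_i$, and $\sigma_{\ell,k}/\sigma_{i,k}\to0$. Averaging over $K_{\ell-1}$ gives $\langle X'w_k',w_k'\rangle=0$. Minimality of $w_k$ therefore gives
$$0=2\operatorname{Re}\langle X'w_k',w_k''\rangle+\langle X'w_k'',w_k''\rangle .$$
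Divide by $\sigma_{i,k}\sigma_{\ell,k}$ and take the limit to obtain $\operatorname{Re}\langle X'u_i,u_\ell\rangle=0$. Thus $u_\ell$ is real-orthogonal to the complex subspace $U_i$, which proves (L2).

It remains to arrange (5) for $i=\ell$. Let $P$ be the real orthogonal projection onto $T=Q_\ell(\mathfrak k_{\ell-1}u_\ell)$, so that $P=PQ_\ell$. The map $(\kappa,y)\mapsto P\kappa y$ on $K_{\ell-1}\times V$ vanishes at $(1,u_\ell)$. Its derivative in $\kappa$ there is $\xi\mapsto Q_\ell\xi u_\ell$, which maps onto $T$. By the implicit function theorem, for large $k$ there are $\kappa_k\to1$ in $K_{\ell-1}$ with $P\kappa_kQ_{\ell-1}w_k=0$.

This is (5) with $i=\ell$ for the vectors $\kappa_kw_k$. The elements $\kappa_k$ commute with $Q_0,\dots,Q_{\ell-1}$ and preserve $\mathfrak k_{i-1}u_i$ for $i<\ell$. Replacing $w_k$ by $\kappa_kw_k$ therefore preserves all earlier limits and conditions. The induction ends after at most $d$ steps.

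*Part (b): Splitting.* Let $E_\ell=\mathfrak h_{\ell-1}\cap\mathfrak h_\ell^\perp$, and let $\Sigma_k$ act on $E_\ell$ as the scalar $\sigma_{\ell,k}$. For $\xi\in E_\ell$ we have $\xi y_k=\xi Q_{\ell-1}y_k$. Consequently
$$a_{y_k}\Sigma_k^{-1}\to b,\qquad\text{where } b\xi=\xi u_\ell\ \text{ for }\xi\in E_\ell .$$
The map $b$ sends $E_\ell$ isomorphically onto $U_\ell$. By (L2) and the invariance of $U_\ell^\perp$, the spaces $U_\ell$ are mutually orthogonal. Hence $b$ is injective, which proves the assertion on singular values.

Let $d_{\ell-1}<j\le d_\ell$. After division by its largest eigenvalue, $\Lambda^j\Sigma_k$ converges to the orthogonal projection $\Pi_j$ onto
$$\Lambda^{d_{\ell-1}}(\mathfrak h_{\ell-1}^\perp)\wedge\Lambda^{j-d_{\ell-1}}E_\ell.$$
A positive multiple of $\Lambda^ja_{y_k}$ therefore converges to $x_j:=(\Lambda^jb)\Pi_j\ne0$.

*Part (b): Lexicographic Positivity.* For $X\in\mathfrak p$ and a nonzero vector $x$ of a module, let $\operatorname{top}(x,X)$ be the largest eigenvalue of $X$ in whose eigenspace $x$ has a nonzero component. We claim that
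$$\big(\operatorname{top}(x_1,X),\dots,\operatorname{top}(x_d,X)\big)>_{\rm lex}0\qquad(0\ne X\in\mathfrak p). \tag{6}$$
Choose $\ell$ with $X\in\mathfrak h_{\ell-1}\setminus\mathfrak h_\ell$. For $i<\ell$, the group $H_{\ell-1}$ fixes $u_i$ and preserves $E_i$. So $b$ is $H_{\ell-1}$-equivariant on $E_1\oplus\dots\oplus E_{\ell-1}=\mathfrak h_{\ell-1}^\perp$. It follows that $Xx_j=0$ for $j\le d_{\ell-1}$.

Take $j=d_{\ell-1}+1$, and let $\omega$ span $\Lambda^{j-1}(\mathfrak h_{\ell-1}^\perp)$. The $H_{\ell-1}$-module
$$\mathcal N=Q_{\ell-1}V\cap(U_1\oplus\dots\oplus U_{\ell-1})^\perp$$
contains $u_\ell$. Define a linear map $\iota:\mathcal N\to W_j$ by
$$\iota(u)(\omega\wedge\xi)=(\Lambda^{j-1}b)\omega\wedge\xi u\qquad(\xi\in\mathfrak h_{\ell-1}),$$
with $\iota(u)=0$ on the orthogonal complement of $\omega\wedge\mathfrak h_{\ell-1}$.

The map $\iota$ is $H_{\ell-1}$-equivariant. It is injective, because $\xi u$ is orthogonal to $U_1\oplus\dots\oplus U_{\ell-1}$ and $\mathcal N$ has no nonzero fixed vector. Finally $\iota(u_\ell)=x_j$, so $\operatorname{top}(x_j,X)=\operatorname{top}(u_\ell,X)$. This number is positive, since $Xu_\ell\neq0$ while $\langle Xu_\ell,u_\ell\rangle=0$. This proves (6).

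*Part (b): Choice of $M_0$.* We show that, for $M\ge M_0(G,V)$, every tuple of nonzero vectors $x_j\in W_j$ satisfying (6) also satisfies
$$\sum_jM^{d-j}\operatorname{top}(x_j,X)>0\qquad(0\ne X\in\mathfrak p). \tag{7}$$
Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Every element of $\mathfrak p$ is $K$-conjugate into $\mathfrak a$, and the set of tuples satisfying (6) is $K$-invariant. So it suffices to treat $X\in\mathfrak a$.

On $\mathfrak a$, the function $\operatorname{top}(x_j,\cdot)$ is the maximum of a subset of the finitely many weights of $W_j$. Only finitely many $d$-tuples of functions can therefore occur. For each one satisfying (6), cover $\mathfrak a$ by finitely many polyhedral cones on which all $d$ functions are linear. Choose finitely many nonzero generators for each cone. By (6), inequality (7) holds at all these generators once $M$ is large. Linearity extends it to the cones.

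*Part (b): Growth.* The unit vectors $F(y_k)/\|F(y_k)\|$ converge to a multiple $x$ of $\bigotimes_jx_j^{\otimes M^{d-j}}$. Since $\operatorname{top}$ is additive under tensor products, (7) says that $\tau:=\operatorname{top}(x,X)>0$ for each unit $X\in\mathfrak p$.

Choose a continuous $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\tau/2]$ and has $\phi(\tau)=1$. Then $\phi(X)x\neq0$. For some $c>0$, all $(x',X')$ near $(x,X)$, and all $s\ge0$,
$$\|e^{sX'}x'\|\ge e^{s\tau/2}\|\phi(X')x'\|\ge c\,e^{s\tau/2}.$$
A finite cover of the unit sphere of $\mathfrak p$ now gives $\|gx'\|\ge e^{\alpha'|g|-C'}$ for all $g$ and all $x'$ near $x$. This is the required inequality.

*Part (c).* The upper bound holds because $g$ acts on a fixed module with norm at most $e^{C|g|}$. If the lower bound failed, there would be stable minimal vectors $w_k$ and elements $g_k$ with
$$\Psi(g_kw_k)-\Psi(w_k)<|g_k|/k-k .$$
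This inequality is unchanged on replacing $(w_k,g_k)$ by $(\kappa w_k,g_k\kappa^{-1})$ with $\kappa\in K$. By (a) we may pass to a layered subsequence, and then (b) gives a contradiction. □

## 3 Algebraic Formulas for the Optimizer and Its Gaps

Fix $M\ge M_0$. Inequality (4) makes $F$ an exact penalty up to bounded factors: tensoring a vector with a sufficiently high power of $F(v)$ holds the minimizer near $g_v$. This lets us apply (H) to the optimizer itself.

**Theorem 3.1 (Algebraic Formulas for the Optimizer and Its Gaps).** *The following estimates hold uniformly over all stable $v\in V$.*

(a) ***The Optimizer:*** *For every module $Z$ there are an integer $D\geq 1$ and finite sets of invariant polynomials $\mathcal P\subset\mathbb C[V\oplus Z]^G$ and $\mathcal Q\subset\mathbb C[V]^G$ such that*
$$\|g_vz\|\asymp\left(\frac{\max_{p\in\mathcal P}|p(v,z)|}{\max_{q\in\mathcal Q}|q(v)|}\right)^{1/D}\qquad(z\in Z). \tag{8}$$
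*The denominator is nonzero, and the constants depend only on $(G,V,Z)$. For $Z=\mathbb C^N$ this determines the quadratic form $g_v^*g_v$ up to a bounded factor.*

(b) ***Every Gap:*** *For each $r$ there are an integer $D_r\geq1$ and finite sets $\mathcal P_r,\mathcal Q_r\subset\mathbb C[V]^G$ such that*
$$\gamma_r(v)\asymp\left(\frac{\max_{p\in\mathcal P_r}|p(v)|}{\max_{q\in\mathcal Q_r}|q(v)|}\right)^{1/D_r}. \tag{9}$$

(c) ***Gap-Free Stability:*** *If $T\in\mathrm{GL}(V)$ commutes with $G$ and $\|T\|,\|T^{-1}\|\le e^\tau$, then $\operatorname{dist}(g_{Tv},g_v)\le C_1(1+\tau)$, where $C_1$ depends only on $(G,V)$.*

*Proof. Part (a).* Choose an integer $B\geq1$ such that $\|hz\|\ge e^{-\alpha B|h|}\|z\|$ for all $h\in G$ and $z\in Z$. Put $w=g_vv$. By (4),
$$\|hg_vz\|\,\|hF(w)\|^B\ge e^{-BC}\|g_vz\|\,\|F(w)\|^B\qquad(h\in G).$$
Comparing with $h=1$ gives
$$\operatorname{cap}\big(z\otimes F(v)^{\otimes B}\big)\asymp\|g_vz\|\,\|F(w)\|^B.$$
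In the same way, $\operatorname{cap}(F(v)^{\otimes B})\asymp\|F(w)\|^B>0$. Divide the two estimates and apply (H) to both capacities, taking powers so that the degrees agree. The resulting polynomials are invariant because $F$ is equivariant.

*Part (b).* Apply (a) with $z=\Lambda^ja_v$, for which $\|g_vz\|\asymp s_1(w)\cdots s_j(w)$, and with $z=v$. Expressions of the form on the right of (9) are closed under products and quotients. So (2) gives (9).

*Part (c).* Since $a_{Ty}=Ta_y$, there is a constant $C_2$ with $|\Psi(Ty)-\Psi(y)|\le C_2\tau$ for all stable $y$. Add the lower bounds (4) for the pairs $(v,g_{Tv})$ and $(Tv,g_v)$. This yields $2\alpha\operatorname{dist}(g_{Tv},g_v)-2C\le2C_2\tau$. □

## 4 Karp–Luna Contraction, Canonical Selection, and the Full Arrhenius Spectrum

Put $t=e^{-1/\varepsilon}$. Call a germ at $\varepsilon\to0^+$ *tame* if it is a semialgebraic function of finitely many powers $t^a$ with $a\in\mathbb R$. Finite sums $\sum_i c_ie^{-a_i/\varepsilon}$ with complex coefficients are tame, and so are semialgebraic functions of tame germs.

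By Miller's theorem [16], the real field with all power functions is o-minimal and polynomially bounded. Hence every tame scalar $f$ is either eventually zero or satisfies $f\sim ct^a$ with $c\ne0$. We write $\operatorname{val}f=a$, and $\operatorname{val}0=+\infty$. In particular, bounded tame germs converge.

Let $v=v_\varepsilon$ be tame and stable for all small $\varepsilon$. The map $v\mapsto g_v$ is semialgebraic by (KN). So $g_v$ and the gaps are tame, and $|g_v|=O(1/\varepsilon)$.

**Definition 4.1 (Karp–Luna Contraction).** Start with $H_0=G$ and $y^{(0)}=v$. For $\ell=1,2,\dots$, as long as $H_{\ell-1}\neq\{1\}$, put $z=Q_{\ell-1}y^{(\ell-1)}$ and do the following.

1. Set $\mu_\ell=\min_p\operatorname{val}p(z)/\deg p$, where $p$ ranges over the nonconstant homogeneous $H_{\ell-1}$-invariant polynomials on $V$.
2. Choose any tame $h_\ell\in H_{\ell-1}$ such that $t^{-\mu_\ell}h_\ell z$ converges to an $H_{\ell-1}$-minimal vector $u_\ell$, and such that $h_\ell z\perp\mathfrak h_{\ell-1}u_\ell$ for all small $\varepsilon$.
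3. Set $y^{(\ell)}=h_\ell y^{(\ell-1)}$. Let $H_\ell$ be the identity component of the stabilizer of $u_\ell$ in $H_{\ell-1}$.

When $H_L=\{1\}$, output $g^\star=h_L\cdots h_1$.

For $v_{ij}=t^{C_{ij}/2}$ with diagonal scalings, the first invariants are generated by the permutation monomials. Thus $2\mu_1$ is the mean cost of an optimal assignment. If that assignment is unique, each later $Q_\ell$ retains the entries between distinct clusters, and the invariants are generated by cycle monomials. The numbers $2(\mu_\ell-\mu_1)$, $\ell\ge2$, are then the Karp levels of [7].

For tame $g\in G$, define
$$\nu(g):=\big(\operatorname{val}s_1(gv),\dots,\operatorname{val}s_d(gv)\big).$$
This vector does not depend on the inner products: the sum of its first $j$ entries is the least valuation of a $j\times j$ minor of $a_{gv}$.

**Theorem 4.1 (Canonical Selection and the Full Arrhenius Spectrum).** *Let $v_\varepsilon$ be tame and stable for all small $\varepsilon$.*

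(a) ***Existence and Strict Monotonicity:*** *Step 2 is always possible. For any choices, the contraction ends after $L\le d$ rounds, with $\mu_1<\dots<\mu_L$.*

(b) ***Canonical Selection and Uniqueness:*** *For any choices, $g_v(g^\star)^{-1}$ converges in $G$ as $\varepsilon\to0^+$. Every tame $g\in G$ satisfies*
$$\nu(g)\le_{\rm lex}\nu(g^\star),$$
*with equality if and only if $\operatorname{dist}(g,g_v)=O(1)$.*

(c) ***Full Spectrum and Dichotomy:*** *There are constants $c_r>0$, depending on the family, such that*
$$\gamma_r(v_\varepsilon)\sim c_r\,e^{-2(\mu_\ell-\mu_1)/\varepsilon}\qquad(d_{\ell-1}<r\le d_\ell). \tag{10}$$
*In particular, the levels $\mu_\ell$ and the dimensions of the groups $H_\ell$ do not depend on the choices. Exactly $\dim H_1$ gaps tend to zero, and all gaps stay bounded below if and only if $u_1$ is stable.*

*Proof. Part (a).* Write $H=H_{\ell-1}$, with Lie algebra $\mathfrak h$. The vector $y^{(\ell-1)}$ is stable for $G$ and differs from $z$ by an $H$-fixed vector. Hence $h\mapsto hz$ is proper on $H$, and (KN) gives a tame $h'\in H$ for which $h'z$ is $H$-minimal.

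Every homogeneous $H$-invariant $p$ satisfies $|p(z)|=O(\|h'z\|^{\deg p})$. Together with (H), this shows that the minimum in step 1 is attained and that $\|h'z\|\asymp t^{\mu_\ell}$. So $t^{-\mu_\ell}h'z$ converges to a nonzero $H$-minimal vector $u$.

Let $P$ be the orthogonal projection onto $\mathfrak hu$. Minimality gives $Pu=0$, and the derivative of $h\mapsto Phu$ at the identity is surjective. By the implicit function theorem, the equation $Ph''t^{-\mu_\ell}h'z=0$ has solutions $h''\to1$ in $H$. Choosing a solution nearest to $1$ semialgebraically makes $h''$ tame. Then $h_\ell=h''h'$ satisfies step 2.

For any admissible choice, an invariant attaining the minimum in step 1 is nonzero at $u_\ell$. So $u_\ell$ is a nonzero vector of $Q_{\ell-1}V$, and $\dim H_\ell<\dim H_{\ell-1}$. Also $Q_\ell u_\ell=0$ gives $Q_\ell y^{(\ell)}=o(t^{\mu_\ell})$. By tameness, $\mu_{\ell+1}>\mu_\ell$.

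*Part (b): Selection.* We show that $y^\star=g^\star v$ is layered with scales $t^{\mu_\ell}$. The factors $h_j$ with $j>\ell$ lie in $H_\ell$ and do not change the $H_\ell$-fixed component. Therefore
$$(Q_{\ell-1}-Q_\ell)y^\star=(Q_{\ell-1}-Q_\ell)y^{(\ell)}=t^{\mu_\ell}(u_\ell+o(1)).$$
Sum these identities over the levels $\ell,\dots,L$ and use $Q_L=0$. Since the levels increase strictly, $t^{-\mu_\ell}Q_{\ell-1}y^\star\to u_\ell$.

Property (L1) holds by construction. For (L2), step 2 places $Q_{\ell-1}y^{(\ell)}$ in $U_\ell^\perp$. All later projections and group elements preserve this space, so it contains every $u_j$ with $j>\ell$.

Let $w=g_vv$. Theorem 2.1(b) for $y^\star$ and Theorem 2.1(c) for $v$ give
$$\alpha'\operatorname{dist}(g_v,g^\star)-C'\le\Psi(w)-\Psi(y^\star)\le C .$$
Thus $g_v(g^\star)^{-1}$ stays in a compact subset of $G$. Being tame, it converges.

*Part (b): Uniqueness.* Multiplication by an element of a compact subset of $G$ changes each $s_r$ by a bounded factor. Hence $\operatorname{dist}(g,g_v)=O(1)$ implies $\nu(g)=\nu(g_v)=\nu(g^\star)$.

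If the distance is unbounded, (4) shows that $\|F(gv)\|/\|F(w)\|$ is unbounded. This tame ratio then has negative valuation. Writing $\delta_j=\sum_{r\le j}(\nu_r(g)-\nu_r(g_v))$, we obtain
$$\sum_jM^{d-j}\delta_j<0\qquad\text{for every }M\ge M_0.$$
So some $\delta_j$ is nonzero, and the first nonzero one is negative. This means $\nu(g)<_{\rm lex}\nu(g_v)$.

*Part (c).* By (b) and Theorem 2.1(b), $s_r(w)\asymp s_r(y^\star)\asymp t^{\mu_\ell}$ for $d_{\ell-1}<r\le d_\ell$. Also $\|w\|\asymp t^{\mu_1}$. These relations determine the levels and dimensions, and tameness upgrades them to (10). Finally, the minimal vector $u_1$ is stable exactly when $Xu_1\ne0$ for all nonzero $X\in\mathfrak p$, that is, when $H_1$ is trivial. □

## 5 Operator Sinkhorn, an Exact Benchmark, and a First-Order Rescue

Let $n\ge2$. The group $G=\mathrm{SL}_n\times\mathrm{SL}_n$ acts on tuples $A=(A_1,\dots,A_m)$ of $n\times n$ matrices by $A_i\mapsto g_1A_ig_2^{-1}$, and $d=2n^2-2$.

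We use two facts from King [12]. A tuple is stable if and only if $\dim\sum_iA_iS>\dim S$ for every subspace $0\ne S\ne\mathbb C^n$. A nonzero minimal tuple is equivalent to a direct sum of stable square tuples, where nonzero $1\times1$ tuples count as stable. If the inequivalent summands have multiplicities $n_i$, its endomorphism algebra is $\bigoplus_i\operatorname{Mat}_{n_i}(\mathbb C)$.

With $\Phi_A(X)=\sum_iA_iXA_i^*$, the operator Sinkhorn iteration is
$$X\longmapsto\Phi_A^*\big(\Phi_A(X)^{-1}\big)^{-1}.$$
For stable $A$, let $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_{n^2}\ge0$ be the eigenvalues of its Jacobian at a positive definite fixed point. The local convergence rate is $\lambda_2$.

**Theorem 5.1 (Operator Sinkhorn and a First-Order Rescue).**

(a) ***All Operator Sinkhorn Exponents:*** *Let $A_\varepsilon$ be tame and stable. For each $\ell\ge2$, exactly $\dim H_{\ell-1}-\dim H_\ell$ of the numbers $1-\lambda_r$, $r\ge2$, are asymptotic to positive multiples of $e^{-2(\mu_\ell-\mu_1)/\varepsilon}$. The others stay bounded below. The number tending to zero is $\sum_in_i^2-1$, where the $n_i$ are the multiplicities in $u_1$. The activation energy is*
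$$E^*:=\lim_{\varepsilon\to0^+}-\varepsilon\ln(1-\lambda_2)=2(\mu_L-\mu_1).$$

(b) ***Polynomial Activation Energy:*** *If $A_\varepsilon$ is stable and its entries are finite sums of terms $ce^{-a/\varepsilon}$ with $0\le a\le R$, then $E^*\le2n^{10}R$.*

(c) ***Exact Qubit Law:*** *Let $n=2$ and let $A$ be stable, padded with zeros so that $m\ge4$. Put*
$$\Gamma_{ij}=\tfrac12\big(\det(A_i+A_j)-\det A_i-\det A_j\big).$$
*Let $\pi_1\ge\dots\ge\pi_4$ be the four largest singular values of $\Gamma$, normalized to sum to one. The three numbers $1-\lambda_r$, $r\geq2$, are $4(\pi_1+\pi_j)(1-\pi_1-\pi_j)$ for $j=2,3,4$. In particular,*
$$1-\lambda_2\asymp\frac{\|\Lambda^3\Gamma\|}{\|\Gamma\|\,\|\Lambda^2\Gamma\|}. \tag{11}$$

(d) ***First-Order Rescue:*** *For any $(G,V)$ as in Section 1, there are $\beta,C_3>0$ with the following property. Let $v$ be stable, and let $\nabla(g)\in\mathfrak p$ be the gradient of $X\mapsto\Psi(e^Xgv)$ at $0$. The iteration $g_0=1$, $g_{k+1}=e^{-\nabla(g_k)/\beta}g_k$ satisfies*
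$$\operatorname{dist}(g_k,g_v)\le C_3\qquad\text{for all }k\ge C_3(1+|g_v|).$$
*For a tame family this takes $O(1/\varepsilon)$ steps.*

*Proof. Part (a).* Multiply $g_AA$ by a scalar to obtain a tuple $U$ with $\sum_i U_iU_i^*=\sum_i U_i^*U_i=I$. This is possible by minimality, and $\|U\|^2=n$. The iterations for $A$ and $U$ are conjugate by a congruence. The Jacobian for $U$ at $I$ is $\Phi_U^*\Phi_U$.

For traceless $X$ and $Y$,
$$\sum_i\|XU_i-U_iY\|^2=\|X\|^2+\|Y\|^2-2\operatorname{Re}\langle X,\Phi_U(Y)\rangle. \tag{12}$$
The squared singular values of $a_U$ are therefore $1\pm\sqrt{\lambda_r}$ for $2\le r\le n^2$. Hence $1-\sqrt{\lambda_r}=n\gamma_{d+2-r}(A)$, and Theorem 4.1(c) applies.

The endomorphisms of $u_1$ are the pairs $(X,Y)$ with $X(u_1)_i=(u_1)_iY$ for all $i$. Minimality gives $\operatorname{tr}X=\operatorname{tr}Y$ for such a pair. The algebra $\mathfrak h_1$ consists of the traceless pairs, so its dimension is $\sum_i n_i^2-1$.

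*Part (b).* Fix one $\varepsilon_0$ at which $A$ is stable. Derksen and Makam [6] prove that every tuple of positive capacity admits $n\times n$ matrices $T_i$ such that $\Theta(A)=\sum_iA_i\otimes T_i$ is invertible. Fix such matrices for $A_{\varepsilon_0}$. With $E_{jk}$ the matrix units, put
$$B_{ijk}(A)=\operatorname{adj}(\Theta(A))\,(A_i\otimes E_{jk}).$$
These matrices are polynomials of degree $n^2$ in $A$. The group acts on them through conjugation by $g_2\otimes I$.

At $\varepsilon_0$ they generate $\operatorname{Mat}_{n^2}(\mathbb C)$. Indeed, let $Z\neq0$ be a common invariant subspace, and let $S$ be the smallest subspace with $Z\subset S\otimes\mathbb C^n$. Then $(\sum_iA_iS)\otimes\mathbb C^n\subset\Theta Z$, so
$$n\dim\sum_iA_iS\le\dim Z\le n\dim S .$$
Stability forces $S=\mathbb C^n$, and then $\dim Z=n^2$. Burnside's theorem gives the claim.

Consequently there are words $\mathsf W_1,\dots,\mathsf W_{n^4}$ in the $B_{ijk}$, each of length less than $n^4$, which form a basis at $\varepsilon_0$. The determinant $\Delta(A)$ of their coordinates is an invariant of degree at most $n^{10}$. The function $\Delta(A_\varepsilon)$ is a nonzero exponential sum with exponents in $[0,n^{10}R]$. Its valuation is therefore at most $n^{10}R$.

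Now let $w=g_AA$, so that $\|w\|=O(1)$ and $\Delta(w)=\Delta(A)$. By Cramer's rule, every matrix unit is a combination of the $\mathsf W_j(w)$ with coefficients $O(t^{-n^{10}R})$. For $\xi=(X,Y)\in\mathfrak g$, differentiating the equivariance of $\mathsf W_j$ gives
$$\|[Y\otimes I,\mathsf W_j(w)]\|=O(\|\xi w\|).$$
Since $Y$ is traceless, its norm is controlled by the commutators of $Y\otimes I$ with the matrix units. Thus $\|Y\|=O(t^{-n^{10}R}\|\xi w\|)$.

By (12), the least singular value of $a_w$ is attained at a pair with $\|X\|=\|Y\|$. So $s_d(w)\ge ct^{n^{10}R}$ for some $c>0$. This gives $E^*\le2n^{10}R$.

*Part (c).* This is the two-qubit normal form of [20] in our notation. Every unital qubit channel is, up to unitary changes of input and output basis, a mixture of conjugations by $I,\sigma_x,\sigma_y,\sigma_z$ [18]. For the corresponding Kraus tuple, $\Gamma$ is diagonal and its singular values are the mixing probabilities.

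Another Kraus tuple of the same channel replaces $\Gamma$ by $O\Gamma O^T$ with $O$ unitary. Left and right scalings multiply $\Gamma$ by a scalar. So the mixing probabilities of $\Phi_U$ are the $\pi_j$. Its singular values on traceless matrices are $|2(\pi_1+\pi_j)-1|$, which gives the three gaps. The least is $4(\pi_1+\pi_2)(\pi_3+\pi_4)\asymp\pi_3/\pi_1$, proving (11).

*Part (d).* Let $x_\theta$ be the component of $F(gv)$ in the $\theta$-eigenspace of $X\in\mathfrak p$. Then
$$\Psi(e^{sX}gv)=\tfrac12\ln\sum_\theta e^{2s\theta}\|x_\theta\|^2.$$
This function of $s$ is convex, with second derivative at most $\beta\|X\|^2$ for a constant $\beta$ independent of $g$ and $v$. Each step therefore lowers $\Psi$ by at least $\|\nabla(g_k)\|^2/(2\beta)$.

Write $\rho_k=\operatorname{dist}(g_k,g_v)$. Convexity and (4) give $\|\nabla(g_k)\|\rho_k\ge\alpha\rho_k-C$. So each step with $\rho_k\ge2C/\alpha$ lowers $\Psi$ by at least $\alpha^2/(8\beta)$. By (4), the total possible decrease is at most $C(1+|g_v|)$.

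Hence $\rho_k<2C/\alpha$ for some $k=O(1+|g_v|)$. From then on $\Psi(g_kv)-\Psi(g_vv)\le2C^2/\alpha$ by monotonicity, and (4) bounds all later distances. □

Formula (11) shows why entrywise exponents cannot give the answer. For $0<a<b$, take the stable tuple
$$A=(I,\ \sigma_z+t^a\sigma_x,\ t^b\sigma_x).$$
The nonzero singular values of $\Gamma$ have orders $1,1,t^{2b}$, so $E^*=2b$. The nonnegative matrix with entries $\sum_i|(A_i)_{jk}|^2$ has Karp level $2a$. The discrepancy arises because the term $t^a\sigma_x$ is tangent to the orbit of $u_1=(I,\sigma_z,0)$. The orthogonality condition in step 2 of Definition 4.1 removes it.

## 6 Scope and Verification

The constants in (4), and those derived from them, come from compactness. We claim no bound on their growth with the dimension. Definition 4.1 has at most $\dim G$ rounds, but we do not claim that it can be implemented in polynomial time.

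Theorem 5.1(d) reaches a bounded neighborhood of the exact scaling, and higher accuracy requires a further stage. Second-order methods [1, 2] already achieve logarithmic dependence on the error in the objective. The point of (d) is that a fixed-step first-order method has a step count in which no gap appears.

Regularizing a semidefinite program by von Neumann entropy (see [4]) is a different noncommutative problem and is not treated here. No proof in this paper relies on computation, and none has been machine-checked.
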